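# A Divergent Nash Equilibrium in a Linear-Quadratic Mean-Field Game with Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Wu constructed $\varepsilon$-Nash equilibria for partially observed linear-quadratic games coupled through the control average. For the conformity weight $K$ they assume that $I-K$ is invertible. We show that their theorem has no converse. We treat scalar games with a terminal state cost and constant coefficients, except that the sensor is switched on after the initial time. As in their work, a deviation leaves the other control processes fixed. For large $N$ and a given consistent mean, one symmetric affine Nash equilibrium is close to their solution. In any other, the accumulated control average has variance at least of order $N$. This lower bound is attained. Let $b$ and $\tilde b$ multiply the agent's own control and the control average in the drift. If $K\ge1$ and $b(Kb+\tilde b)<0$, then on every horizon and for all large $N$ there is a second exact equilibrium, with variance of order $N$. Its cost per agent is $\Theta(N)$ for $K=1$. For $K>1$ it is $\exp(\Theta(N))$, although the consistency condition is uniquely solvable. For $K<1$, short horizons and large $N$, the symmetric affine equilibrium is unique.

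**Keywords:** Linear-quadratic mean-field game; Partial observation; Control average; Non-uniqueness; Fixed point index.

## 1 Introduction

A mean-field game (MFG) [2, 3] can be related to its $N$-agent game in two directions. One may show that the limiting strategy is an approximate equilibrium for large $N$. Conversely, one may show that the equilibria of the $N$-agent game converge to the limit, so that the limit predicts what the population does.

Li, Li and Wu [1] take the first direction for a linear-quadratic (LQ) model. The control average $u^{(N,-i)}$ enters the drift of agent $i$, who pays for $u_i-Ku^{(N,-i)}$ and sees only a noisy signal of its own state. With $I-K$ invertible, they obtain a deterministic control average limit $m$ from a consistency condition (CC) system and derive an $O(N^{-1/2})$-Nash property. We ask whether unique solvability of the CC system also gives the second direction.

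Positive convergence results for other models include [4, 5]. For interaction through controls, Lam and Mészáros [6] study uniqueness and the large-population limit under semimonotonicity, with LQ examples in which the limiting problem itself degenerates. Cardaliaguet and Rainer [7] obtain additional limits in ergodic games, using punishments by agents who observe one another. In the LQ literature, [8] improves the Nash error to $O(1/N)$, [9] designs decentralized strategies for finite populations, and [10] extends the partially observed theory to indefinite weights and common noise.

The closest ideas come from economics. In static continuum models, signals that depend on actions can create multiple equilibria [11, 12], and confounding private with aggregate shocks can amplify volatility [13]. Babichenko [14] describes equilibria of finite dynamic games with such signals as fixed points in impulse-response kernels, and we use a related description. We know of no earlier LQ example in which the CC system is uniquely solvable while exact $N$-agent equilibria diverge.

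Let $\mathcal V$ be the variance of the accumulated control average, defined in Subsection 2.1. For the strategy of [1] it is $O(1/N)$. Our *contributions*, all for sufficiently large $N$, are the following.

- For each solution of the CC system, one symmetric affine equilibrium converges to the strategy of [1]. Every other one with the same mean has $\mathcal V\ge cN$. If $K<1$ and the horizon is short, there is no other (Theorem 3.1).
- If $K\ge1$ and $b(Kb+\tilde b)<0$, then on every horizon there is a second exact equilibrium, with $cN\le\mathcal V\le CN$ (Theorem 3.2). Thus the converse of the $\varepsilon$-Nash theorem fails, and the lower bound has the sharp order.
- The cost of this equilibrium is $\Theta(N)$ at the value $K=1$ excluded in [1], and $\exp(\Theta(N))$ for $K>1$.

The model is scalar and has no running state cost. Observation starts after the initial time, so the state is already uncertain when filtering begins. Our existence proof needs this. Deviations may be nonlinear, but our uniqueness statements concern symmetric affine profiles. The examples with $K>1$ satisfy (A1)–(A2) of [1] and have a uniquely solvable CC system. Like the numerical example of [1], they do not satisfy the sufficient monotonicity condition of [1, Proposition 2.2].

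The proof uses Krein's triangular factorization [15], the fixed point index in cones [16], a test-function estimate in the style of [17], and a cone of log-Lipschitz functions of the kind used for transfer operators [18].

Section 2 reduces the game to an equation for one kernel. Section 3 analyzes its solutions. Section 4 gives a cash management example, and Section 5 lists what remains open.

## 2 The $N$-Agent Game with Partial Observation

### 2.1 Preliminaries and Problem Formulation

Fix $t_0,T>0$. Let $W_i,\overline W_i$, $1\le i\le N$, be independent scalar Brownian motions on $[-t_0,T]$ with augmented filtration $\mathbb F$. Put $u^{(N)}=\frac1N\sum_ju_j$ and $u^{(N,-i)}=\frac1{N-1}\sum_{j\ne i}u_j$, and use the same notation for other averages. The state, observation and cost of agent $i$ are

$$dX_i=(aX_i+bu_i+\tilde bu^{(N,-i)})\,dt+\sigma\,dW_i,\qquad X_i(-t_0)=x,\tag{1}$$

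$$dV_i=f\mathbf 1_{\{t\ge0\}}X_i\,dt+d\overline W_i,\qquad V_i(-t_0)=0,\tag{2}$$

$$\mathcal J_i=\frac12\,\mathbb E\Big[\int_{-t_0}^T(u_i-Ku^{(N,-i)})^2dt+MX_i(T)^2\Big].\tag{3}$$

The coefficients are real constants with $\sigma,f,M>0$ and $b\ne0$. After a time shift this is a special case of [1], and (A1)–(A2) there hold whenever $K\ne1$. Changing the sign of all controls if necessary, we assume $b=-\beta<0$. Set

$$\alpha(t)=e^{a(T-t)},\qquad w(t)=\int_t^T\alpha^2ds,\qquad \mathcal V=\operatorname{Var}\int_0^T\alpha u^{(N)}dt .$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, and $\|\cdot\|$ also for the operator norm. The compression of an operator $S$ to $L^2(0,t)$ is $S_{[t]}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the data of (1)–(3). Throughout, $N$ is large in terms of these data.

A *Volterra kernel* is a continuous function $k$ on $\Delta=\{0\le s\le t\le T\}$, extended by zero and identified with its integral operator. Products of kernels are compositions, and $k^*$ is the adjoint. Put $k_t=k(t,\cdot)$ and $\|k\|_{2,\infty}=\max_t\|k_t\|$. Induction and the Cauchy–Schwarz inequality give

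$$\|k^j\|_{2,\infty}\le\|k\|_{2,\infty}^j\big(T^{j-1}/(j-1)!\big)^{1/2}.$$

Hence $k\mapsto\sum_{j\ge1}k^j$ is bounded and Lipschitz on bounded sets in this norm, as it also is in the supremum norm.

**Definition 2.1.** Given the other control processes, $u_i$ is *admissible* if it is $\mathbb F$-progressive, square integrable, and adapted to the filtration of the resulting $V_i$. A profile of admissible controls is a *Nash equilibrium* if no agent can lower its cost by another admissible control, the other control processes being fixed. This is Problem (LPO) of [1].

**Definition 2.2.** A profile is *symmetric affine* if $u_i=m+v_i$, where $m\in L^2(-t_0,T)$ is deterministic, $v_i=0$ before time $0$, and, for one Volterra kernel $k^V$,

$$v_i(t)=\int_0^tk^V(t,s)\,d(V_i-\mathbb EV_i)(s).\tag{4}$$

The closed loop is a linear Volterra system, so such a profile is well defined, Gaussian and admissible.

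We consider two sets of parameters.

**(U)** $K<1$ and $1-K+Mb(b+\tilde b)w(-t_0)>0$.

**(D)** $K\ge1$ and $b(Kb+\tilde b)<0$.

For $K<1$, (U) holds if $T+t_0$ is small, and on every horizon if $b(b+\tilde b)\ge0$. With our sign convention, (D) says that $K\ge1$ and $\tilde b>K\beta$.

### 2.2 The Kernel Equation

**Step 1: The first-order condition**

Put

$$\Gamma_i(t)=u_i(t)-Ku^{(N,-i)}(t)+bM\alpha(t)X_i(T).\tag{5}$$

**Lemma 2.1.** A symmetric affine profile is a Nash equilibrium if and only if $\mathbb E[\Gamma_i(t)\mid\mathcal F_t^{V_i}]=0$ for every $i$ and a.e. $t$.

**Proof.** Let $Z$ be square integrable and $\mathcal F^{V_i}_{t_1}$-measurable. Adding $\varepsilon Z\mathbf 1_{(t_1,t_2]}$ to $u_i$ does not change the observation before $t_1$. Hence $Z$, and then the original $V_i$, can be recovered causally from the new observation. The perturbed control is therefore admissible. Differentiating in $\varepsilon$ gives $\mathbb E\int_{t_1}^{t_2}\Gamma_iZ\,dt=0$, which proves necessity.

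Conversely, let $u'$ be admissible with observation $V'$. By convexity the cost changes by at least $\mathbb E\int\Gamma_i(u'-u_i)dt$. It suffices to prove $\mathbb E[\Gamma_i(t)\mid\mathcal F_t^{V'}]=0$.

Let $Y$ be the observation obtained when $u_i$ is replaced by zero. It is adapted both to $V_i$ and to $V'$. Moreover $dV'=\psi\,dt+dY$, where $\psi$ is adapted to $V'$ and has bounded paths. Let $B$ collect the $2N-1$ Brownian motions other than $\overline W_i$.

We have $dY=\chi\,dt+d\overline W_i$, where $\chi$ is a causal affine functional of $(\overline W_i,B)$ with bounded kernels. Volterra inversion shows that $(Y,B)$ generates $\mathbb F$. Since $\chi$ is Gaussian with bounded mean and variance, Girsanov's theorem gives $\mathbb Q\sim\mathbb P$ under which $(Y,B)$ is a Brownian motion.

We use the following representation theorem [19, Theorem 5.20]. If $dV'=\psi\,dt+dY$, with $Y$ a Brownian motion, $\psi$ adapted to $V'$ and $\int\psi^2dt<\infty$ a.s., then every martingale of the filtration of $V'$ is a constant plus an integral against $Y$. Under $\mathbb Q$, such integrals are orthogonal to integrals against $B$. So $V'$ and $B$ are $\mathbb Q$-independent.

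Let $Z$ be integrable and $\mathcal F_t$-measurable. Both $Z$ and the density $d\mathbb P/d\mathbb Q$ on $\mathcal F_t$ are functions of $(Y,B)$ up to time $t$. Bayes' formula now shows that $\mathbb E[Z\mid\mathcal F_t^{V'}]$ is $\mathcal F_t^Y$-measurable. Taking $Z=\mathbb E[\Gamma_i(t)\mid\mathcal F_t]$, we get $\mathbb E[\Gamma_i(t)\mid\mathcal F^{V'}_t]=\mathbb E[\Gamma_i(t)\mid\mathcal F^Y_t]=0$. $\square$

**Step 2: Innovation coordinates**

Let $\tilde X_i$ solve (1) with zero controls and zero initial value. Its Kalman–Bucy filter on $[0,T]$ satisfies $d\check X_i=a\check X_idt+f\Pi\,d\nu_i$ and $\check X_i(0)=0$. The innovations $\nu_i$ are independent Brownian motions, and

$$\dot\Pi=2a\Pi-f^2\Pi^2+\sigma^2,\qquad\Pi(0)=\sigma^2\int_0^{t_0}e^{2as}ds>0 .$$

Put $\ell=f\Pi\alpha$. Then $\ell$ is $C^1$ and strictly positive on $[0,T]$, and $\tilde X_i(T)-\int\ell\,d\nu_i$ is independent of all the $\nu_j$.

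For a symmetric affine profile define, with zero values at time $0$,

$$dz_i=\Big[az_i+\Big(b-\frac{\tilde b}{N-1}\Big)v_i\Big]dt+f\Pi\,d\eta_i,\qquad d\eta_i=d(V_i-\mathbb EV_i)-fz_i\,dt.\tag{6}$$

This linear Volterra system can be solved with either $V_i$ or $\eta_i$ as the input. So their increments on $[0,t]$ carry the same information, and the symmetric affine profiles are exactly those of the form

$$u_i(t)=m(t)+\int_0^tk(t,s)\,d\eta_i(s)\tag{7}$$

with a Volterra kernel $k$. The observations before time $0$ are independent of all states, controls and later increments.

Set $\zeta=f(X_i-\mathbb EX_i-\tilde X_i+\check X_i-z_i)$. Subtracting the equations gives

$$d\eta_i=\zeta\,dt+d\nu_i,\qquad \dot\zeta=(a-f^2\Pi)\zeta+\frac{Nf\tilde b}{N-1}\,v^{(N)},\qquad\zeta(0)=0.\tag{8}$$

Thus $\zeta$ does not depend on $i$. It equals $Gv^{(N)}$, where $G(t,s)=\frac{Nf\tilde b}{N-1}\exp\int_s^t(a-f^2\Pi)$. Define

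$$D=Gk,\quad r=\sum_{j\ge1}D^j,\quad S=\frac{r+r^*+rr^*}N,\quad \Sigma=S+\frac IN=\frac{(I+r)(I+r^*)}N .\tag{9}$$

The kernel $r$ vanishes on the diagonal, so $S$ is continuous on $[0,T]^2$. Averaging (7) and (8) gives $\zeta(t)=\int r_t\,d\nu^{(N)}$. Hence $\int\phi\,d\eta_i=\int\phi\,d\nu_i+\int r^*\phi\,d\nu^{(N)}$, and

$$\operatorname{Cov}\Big(\int\phi\,d\eta_i,\int\phi'd\eta_j\Big)=\langle\phi,(\delta_{ij}I+S)\phi'\rangle,\qquad \operatorname{Cov}\Big(\int\phi\,d\eta_i,\tilde X_i(T)\Big)=\Big\langle\phi,\ell+\frac{r\ell}N\Big\rangle.\tag{10}$$

We also put

$$\kappa_t=\int_0^t\alpha(s)k_s\,ds,\qquad\kappa=\kappa_T,\qquad y=\frac{(I+r^*)\kappa}N,\qquad g=(I+r)y=\Sigma\kappa.\tag{11}$$

Then $\mathcal V=\langle\kappa,\Sigma\kappa\rangle=N\|y\|^2$. Finally, let

$$\theta_N=\frac{\tilde b-K\beta}{1+(K-1)/N},\quad\beta_N=\beta+\frac{\theta_N}N,\quad\gamma=\frac{\beta M}{1+\beta\beta_NMw},\quad h=\ell+\frac{r\ell}N+\theta_Ng.\tag{12}$$

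**Proposition 2.1.** The profile (7) is a Nash equilibrium if and only if

$$(1-K)m+bM\alpha\Big[\alpha(-t_0)x+(b+\tilde b)\int_{-t_0}^T\alpha m\,ds\Big]=0\quad\text{a.e.}\tag{13}$$

and, with $\mathcal A=I-(K-1)S$,

$$\mathcal Ak_t=\beta M\alpha(t)\,(h-\beta_N\mathcal A\kappa)\quad\text{on }[0,t],\qquad0\le t\le T.\tag{14}$$

**Proof.** Equation (13) is $\mathbb E\Gamma_i=0$. All variables are jointly Gaussian, so by Lemma 2.1 it remains to express that $\Gamma_i(t)$ is uncorrelated with $\eta_i$ on $[0,t]$. We have

$$X_i(T)-\mathbb EX_i(T)=\tilde X_i(T)-\beta\int\kappa\,d\eta_i+\tilde b\int\kappa\,d\eta^{(N,-i)}.$$

By (10), the condition is

$$\mathcal Ak_t=\beta M\alpha(t)\big[\ell+r\ell/N-\beta(I+S)\kappa+\tilde bS\kappa\big]\quad\text{on }[0,t].$$

This is (14), because $-\beta(I+S)+\tilde bS=\theta_N\Sigma-\beta_N\mathcal A$. $\square$

**Step 3: The fixed point form**

The next lemma removes the negative term from (14).

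**Lemma 2.2.** Fix a continuous symmetric kernel $S$, a continuous function $h$ and $\mu\in\mathbb R$. Regard (14), with $\mathcal A=I-\mu S$, as a linear equation for $k$.

(i) If $k$ is a solution and $\mathcal A_{[t]}$ is invertible, then

$$k_t=\alpha(t)\gamma(t)\big(\mathcal A_{[t]}^{-1}h-\beta_N\kappa_t\big).\tag{15}$$

(ii) Let $|\mu|\|S\|<1$. Define a Volterra kernel by $L_t=\mathcal A_{[t]}^{-1}S(t,\cdot)$, and put $\mathcal L=I+\mu L$. Then $\mathcal L\mathcal A\mathcal L^*=I$ and $\mathcal A_{[t]}^{-1}=\mathcal L^*\mathbf 1_{[0,t]}\mathcal L$. The unique solution is

$$k_t=\alpha(t)\,\mathcal L^*(\mathbf 1_{[0,t]}\,p),\qquad p=\gamma\,\mathcal Lh.\tag{16}$$

**Proof.** (i) By (14), the restriction of $\mathcal Ak_{t'}/\alpha(t')$ to $[0,t]$ is the same for all $t'\ge t$. Hence $\mathcal A\kappa=\mathcal A\kappa_t+w(t)\mathcal Ak_t/\alpha(t)$ on $[0,t]$. Substituting this into (14) gives (15).

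(ii) The definition of $L$ says that the kernel of $\mathcal L\mathcal A-I$ vanishes for $s\le t$. The same then holds for $\mathcal L\mathcal A\mathcal L^*-I$, which is symmetric and therefore zero. Thus $\mathcal A\mathcal L^*=\mathcal L^{-1}$. Since $\mathcal L^{-1}$ is causal, the formula for $\mathcal A_{[t]}^{-1}$ follows.

For (16) we have $\mathcal Ak_t=\alpha(t)\mathcal L^{-1}p$ on $[0,t]$ and $\kappa=\mathcal L^*(wp)$. So (14) becomes $p=\beta M(\mathcal Lh-\beta_Nwp)$, which holds. Uniqueness follows from (15) and Gronwall's inequality. $\square$

Given $k$, compute $S$ and $h$ from (9)–(12), replace $h$ by $h+\lambda$, and let $\Phi_{\mu,\lambda}(k)$ be the kernel (16). The parameters $\mu$ and $\lambda$ will serve for homotopies, in which $\theta_N,\beta_N,\gamma$ stay fixed. Write $\Phi=\Phi_{K-1,0}$. When $|K-1|\|S\|<1$, the equilibrium equation (14) is equivalent to $k=\Phi(k)$.

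### 2.3 CC System

Equation (13) does not involve $N$ or $k$. For $K\ne1$ it is the CC system of [1], written for $m$. Then $m$ is a multiple of $\alpha$, so there is a unique solution exactly when

$$1-K+Mb(b+\tilde b)w(-t_0)\ne0 .$$

This number is positive under (U). Under (D) with $K>1$ it is negative on every horizon. Under (D) with $K=1$, (13) is a single solvable linear constraint on $m$.

From now on $m$ is a fixed solution of (13), independent of $N$. Put

$$k^\infty(t,s)=\alpha(t)\frac{\beta M\ell(s)}{1+\beta^2Mw(s)},\qquad u_i^*(t)=m(t)+\int_0^tk^\infty(t,s)\,d\nu_i(s).\tag{17}$$

For $K\neq1$, $u_i^*$ is the decentralized optimal control of [1]. Indeed, the Riccati solution there is $P=M\alpha^2/(1+\beta^2Mw)$. By Itô's formula, the centered feedback divided by $\alpha$ has differential $\beta Pf\Pi\alpha^{-1}d\nu_i$.

## 3 Nash Equilibrium Analysis

### 3.1 The Regular Equilibrium and the Lower Bound

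**Lemma 3.1.** (i) Fix a ball of kernels in $\|\cdot\|_{2,\infty}$ or in the supremum norm. On it, $\|S\|$ and $\|y\|$ are $O(1/N)$, $\Phi(k)=k^\infty+O(1/N)$, and $\Phi$ has Lipschitz constant $O(1/N)$. The constants may depend on the radius.

(ii) There are $\rho_0>\|k^\infty\|_{2,\infty}$ and $\varepsilon_0>0$, independent of $N$, such that every solution of (14) with $\|y\|\le\varepsilon_0$ has $\|k\|_{2,\infty}<\rho_0$.

**Proof.** (i) The resolvent $r$ is bounded and Lipschitz on the ball. By (9)–(12), $S$, $y$ and $h-\ell$ are $1/N$ times bounded Lipschitz functions of $k$. The claims about $\Phi$ follow from (15) and Gronwall's inequality.

(ii) If (15) holds on $[0,\tau]$, then $\|k_t\|\le C_0\sup_{s\le\tau}\|\mathcal A_{[s]}^{-1}h\|$ there, with $C_0$ independent of $N$. Take $\rho_0>\|k^\infty\|_{2,\infty}$ with $\rho_0\ge4C_0(\|\ell\|+1)$.

Suppose that $\tau$ is the first time at which $\|k_\tau\|=\rho_0$. By causality, $\|r_{[\tau]}\|\le C$ and $\|S_{[\tau]}\|\le C/N$, where $C$ depends on $\rho_0$. Thus $\|\mathcal A_{[t]}^{-1}\|\le2$ for $t\le\tau$. Since $h=\ell+r\ell/N+\theta_N(I+r)y$, its norm on $[0,\tau]$ is at most $\|\ell\|+1$ when $\varepsilon_0$ is small and $N$ is large. Hence $\|k_\tau\|\le\rho_0/2$, a contradiction. $\square$

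**Theorem 3.1.** Let $K$ and $\tilde b$ be arbitrary, and let $m$ solve (13). There is $c>0$ such that the following hold for all large $N$.

(i) Exactly one symmetric affine Nash equilibrium with mean $m$ has $\mathcal V\le cN$. It satisfies $\mathcal V=O(1/N)$ and $\mathbb E\int|u_i-u_i^*|^2dt=O(1/N)$.

(ii) Under (U), this is the only symmetric affine Nash equilibrium.

**Proof.** (i) Take $c=\varepsilon_0^2$. By Lemma 3.1(i), $\Phi$ is a contraction of the unit ball around $k^\infty$ in the supremum norm. Its fixed point has $k=k^\infty+O(1/N)$, $\|y\|=O(1/N)$ and $\mathbb E\zeta(t)^2=O(1/N)$. The two estimates follow from (7), (8) and (17). Any solution with $\mathcal V\le cN$ lies in the ball $\|k\|_{2,\infty}\le\rho_0$, on which $\Phi$ is a strict contraction. This gives uniqueness.

(ii) The mean is unique by Subsection 2.3. Pair (14) with $k_t$ and integrate:

$$\int_0^T\langle k_t,\mathcal Ak_t\rangle dt+\beta\beta_NM\langle\kappa,\mathcal A\kappa\rangle=\beta M\big[(1-\tfrac1N)\langle\kappa,\ell\rangle+\langle y,\ell\rangle+\theta_N\mathcal V\big].$$

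Here $\mathcal A=(1+\frac{K-1}N)I+(1-K)\Sigma$, and $\mathcal V\le w(0)\int\langle k_t,\Sigma k_t\rangle dt$ by the Cauchy–Schwarz inequality. Therefore

$$\Big[\frac{1-K}{w(0)}+\beta M\big(\beta_N(1-K)-\theta_N\big)\Big]\mathcal V+\frac{\beta^2M}2\|\kappa\|^2\le\beta M\|\ell\|\big(\|\kappa\|+\sqrt{\mathcal V/N}\big).$$

The bracket tends to $(1-K)/w(0)+Mb(b+\tilde b)$, which is positive under (U). So $\mathcal V=O(1)$, and (i) applies. $\square$

### 3.2 The Divergent Equilibrium

Assume (D) in this subsection. Then $G$ on $\Delta$, and $\theta_N,\alpha,\gamma,\ell$, are all $\asymp1$.

Let $0\le\mu\le K-1$ and $\lambda\ge0$. We now write $\mathcal A=I-\mu S$ and include $\lambda$ in $h$. If $k\ge0$ and $\mu\|S\|<1$, the Neumann series show that $r,S,L,y,g,h,p$ are pointwise nonnegative. We call such a $k$ a *positive fixed point* if $k=\Phi_{\mu,\lambda}(k)$. Put

$$\bar q(t)=\frac1N+\int_t^Ty\,ds,\qquad n(t)=\int_0^tp^2ds,\qquad\mathcal V(t)=\langle\kappa_t,\Sigma\kappa_t\rangle,$$

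so that $\mathcal V(T)=\mathcal V$. The constants in Lemmas 3.2–3.4 do not depend on $N$, $\mu$ or $\lambda$.

**Lemma 3.2.** Every positive fixed point satisfies:

(a) $\int_0^T(T-t)^4g^2dt\lesssim1$ and $\bar q(0)\lesssim1$;

(b) $\bar q(t)\,r(t,s)\lesssim y(s)$;

(c) $h\asymp1+\lambda+g$ and $\|h\|\lesssim1+\lambda+\mathcal V$;

(d) $\langle k_t,\mathcal Ak_t\rangle\asymp\langle k_t,h\rangle\asymp n(t)$ and $\|\kappa\|^2+\int_0^Tn\,dt\lesssim(1+\lambda)^2+\mathcal V$;

(e) $p\asymp h+\mu\dot{\mathcal V}$ and $0\le\dot{\mathcal V}\lesssim n$.

**Proof.** By (16),

$$k(t,s)\gtrsim h(s)\gtrsim1+\lambda+g(s),\qquad g\ge y.\tag{18}$$

Since $(I-D^*)y=\kappa/N$ and $(I-D)g=y$, we also have

$$y=\int_0^Tq(t)k_t\,dt,\quad\text{where } q=\frac\alpha N+G^*y\asymp\bar q,\qquad\text{and}\qquad g=y+Dg.\tag{19}$$

(a) Let $F(t)=\int_0^t(t-s)g(s)^2ds$. By (18) and (19), $g\gtrsim F$. Integrating by parts twice,

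$$J:=\int_0^T(T-t)^4g^2dt=12\int_0^T(T-t)^2F\,dt\lesssim\int_0^T(T-t)^2g\,dt\lesssim J^{1/2}.$$

So $J\lesssim1$, and in particular $\int_0^{T/2}y\lesssim1$. Evaluating (19) at $s=0$ and using (18) gives $y(0)\gtrsim y(0)\int_0^T\bar q$. As $y(0)>0$ and $\bar q$ is nonincreasing, $\bar q(T/2)\lesssim1$. Hence $\bar q(0)\lesssim1$.

(b) There is $c_0>0$ such that, for $t'\le t$,

$$q(t')\ge\int_{t'}^tG(s,t')y(s)\,ds+c_0\bar q(t)G(t,t').$$

Keep only $t'\le t$ in the first integral of (19). This gives $y\ge D^*(\mathbf 1_{[0,t]}y)+c_0\bar q(t)D_t$ on $[0,t]$. Iteration yields $y\ge c_0\bar q(t)r_t$.

(c) Since $\bar q\ge1/N$, (b) gives $r(t,s)\lesssim Ny(s)$. Thus $r\ell/N\lesssim\int y\lesssim1$, and $\|g\|\lesssim\|y\|+N\|y\|^2\lesssim1+\mathcal V$.

(d) By Lemma 2.2(ii),

$$\langle k_t,\mathcal Ak_t\rangle=\alpha(t)^2n(t),\qquad\langle k_t,h\rangle=\alpha(t)\int_0^t\frac{p^2}\gamma ds,\qquad\langle\kappa,\mathcal A\kappa\rangle=\int_0^T w^2p^2ds\lesssim\int_0^T n\,dt .$$

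By (c), $\int n\asymp\langle\kappa,h\rangle\lesssim(1+\lambda)\|\kappa\|+\mathcal V$. Also $\|\kappa\|^2\le\langle\kappa,\mathcal A\kappa\rangle+\mu\mathcal V$. Young's inequality gives the claim.

(e) We have $(I+r^*)D_t=r_t$, so $S(t,\cdot)=\Sigma D_t$ on $[0,t]$. Pointwise, $D_t\asymp\kappa_t$ and $\mathcal A_{[t]}^{-1}h\asymp k_t$. Hence

$$(Lh)(t)=\langle S(t,\cdot),\mathcal A_{[t]}^{-1}h\rangle\asymp\langle\Sigma\kappa_t,k_t\rangle\asymp\dot{\mathcal V}(t).$$

The first claim follows from $p=\gamma(h+\mu Lh)$. The second follows from $0\le\Sigma\kappa_t\le g\lesssim h$ and (d). $\square$

The next lemma gives a level that $\mathcal V/N$ cannot cross as $\mu$ varies.

**Lemma 3.3.** There is $C_1>0$ such that, for large $N$, every positive fixed point has the following properties.

(i) If $\mu=0$, then $\|y\|\le C_1(1+\lambda)$, $\lambda\lesssim N$ and $\|k\|_{2,\infty}\lesssim N^3$.

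(ii) If $\lambda=0$, then $\|y\|\ne2C_1$.

**Proof.** Let $t_1$ be the largest $t\le T$ with $\mu\|S_{[t]}\|\le\frac12$. Put $\Xi(t)=\int_0^t\langle k_s,g\rangle ds$. Then $\Xi\asymp Dg=ry$, so Lemma 3.2(a) and (b) give $\bar q\lesssim\min(1,\|y\|^2/\Xi)$. Consequently

$$\int_0^T\bar q^{\,2}\,\dot\Xi\,dt\lesssim\int_0^\infty\min(1,\|y\|^2/\xi)^2d\xi=2\|y\|^2.\tag{20}$$

For $t\le t_1$, Lemma 3.2(d) gives $\|k_t\|^2\lesssim\langle k_t,h\rangle$. With parts (a) and (c), for any $d\in(0,T)$ we get

$$\|k_t\|\lesssim1+\lambda+\dot\Xi(t)^{1/2}\quad(t\le t_1),\qquad\|k_t\|\lesssim1+\lambda+d^{-2}\quad(t\le t_1\wedge(T-d)).\tag{21}$$

Split the first integral of (19) at $t_1\wedge(T-d)$ and at $t_1$. On the first piece use the second bound of (21). On the middle piece use the first bound, the Cauchy–Schwarz inequality and (20). The last piece is pointwise $\lesssim\bar q(t_1)\kappa$. We obtain

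$$\|y\|\lesssim1+\lambda+d^{-2}+\sqrt d\,\|y\|+\bar q(t_1)\|\kappa\|\mathbf 1_{\{t_1<T\}}.$$

Fixing $d$ small defines $C_1$ with

$$\|y\|\le C_1\big(1+\lambda+\bar q(t_1)\|\kappa\|\mathbf 1_{\{t_1<T\}}\big).\tag{22}$$

(i) Here $t_1=T$, which gives the first bound. By (18), $g(s)\ge\kappa(s)/N\gtrsim\lambda(T-s)/N$, so Lemma 3.2(a) gives $\lambda\lesssim N$. Finally, $\|k\|_{2,\infty}\lesssim\|h\|\lesssim1+\lambda+N\|y\|^2\lesssim N^3$.

(ii) Suppose that $\|y\|=2C_1$. Then $t_1<T$ by (22), so $\mu\|S_{[t_1]}\|=\frac12$. Lemma 3.2(d) gives $\|\kappa\|\lesssim\sqrt N$.

Take any new $d\in(0,T)$. By (21) and causality, $\|r_t\|$ is bounded in terms of $d$ for $t\le t_1\wedge(T-d)$. By Lemma 3.2(b), $\|r_t\|\lesssim1/\bar q(t_1)$ for all $t\le t_1$. Since $\mu\le K-1$, (9) yields

$$N\lesssim1+\int_0^{t_1}\|r_t\|^2dt\lesssim C_d+\frac d{\bar q(t_1)^2}.$$

Thus $\bar q(t_1)\|\kappa\|\lesssim\sqrt d$ once $N$ is large in terms of $d$. For small $d$, (22) gives $\|y\|<2C_1$, a contradiction. $\square$

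**Lemma 3.4.** There is $C_2$ such that every positive fixed point with $\lambda=0$ and $\|y\|\le2C_1$ satisfies

$$\|k\|_{2,\infty}\le e^{C_2N},\qquad1-\mu\|S\|\ge e^{-C_2N}.$$

**Proof.** We have $\mathcal V\lesssim N$ and $\|h\|\lesssim N$. By Lemma 3.2(e), $\dot n=p^2\lesssim h^2+\dot{\mathcal V}n$. Gronwall's inequality gives $n(T)\le e^{CN}$.

Let $\phi\ge0$. Since $r(t,s)\lesssim Ny(s)$ and $h\gtrsim1$, we have $\|r^*\phi\|\lesssim N\langle\phi,h\rangle$. Therefore

$$\mu\langle\phi,S\phi\rangle=\frac\mu N\big(2\langle\phi,r^*\phi\rangle+\|r^*\phi\|^2\big)\le\tfrac12\|\phi\|^2+CN\langle\phi,h\rangle^2 .$$

Moreover,

$$\langle\phi,h\rangle^2\le\langle\phi,\mathcal A\phi\rangle\langle h,\mathcal A^{-1}h\rangle\lesssim n(T)\langle\phi,\mathcal A\phi\rangle .$$

It follows that $\|\phi\|^2\lesssim(1+Nn(T))\langle\phi,\mathcal A\phi\rangle$.

The kernel $S$ is symmetric and nonnegative, so $\|S\|$ is the supremum of $\langle\phi,S\phi\rangle$ over nonnegative unit vectors. This proves the second bound. The choice $\phi=k_t$ proves the first. $\square$

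The map $\Phi_{\mu,\lambda}$ does not smooth a kernel in its second variable, so we build compactness into the cone. For $\Lambda\ge\max(1,1/T)$, let $\mathcal P_\Lambda$ consist of the Volterra kernels $k\ge0$ such that $k(t,s)/\alpha(t)$ is nondecreasing in $t$ and

$$k(t,s')\le e^{\Lambda|s-s'|}k(t,s)\qquad(s,s'\le t).$$

This is a closed convex cone in $C(\Delta)$. Its elements satisfy $|\partial_sk|\le\Lambda k$ a.e., and

$$\max k\lesssim\max k_T\lesssim\sqrt\Lambda\,\|k_T\|.\tag{23}$$

**Lemma 3.5.** Fix $N$ and $\rho,\epsilon,\bar\lambda>0$. For large $\Lambda$, $(\mu,\lambda,k)\mapsto\Phi_{\mu,\lambda}(k)$ maps the set

$$\{0\le\mu\le K-1,\ \ 0\le\lambda\le\bar\lambda,\ \ k\in\mathcal P_\Lambda,\ \ \|k\|_{2,\infty}\le\rho,\ \ \mu\|S\|\le1-\epsilon\}$$

continuously into a compact subset of $\mathcal P_\Lambda$.

**Proof.** Continuity follows from the Neumann series. Let $C'$ denote constants that may depend on $N,\rho,\epsilon,\bar\lambda$ but not on $\Lambda$.

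The $L^2(0,t)$ norms of $r_t$, $S(t,\cdot)$, $L_t$, $h$ and $p$ are at most $C'$. So are those of $\partial_tr_t$ and $\partial_tS(t,\cdot)$, because $r=Gk(I+r)$ and $G$ is $C^1$. Also

$$L(t,t)=\|r_t\|^2/N+\mu\langle S(t,\cdot),L_t\rangle\le C'.$$

Differentiating the equation for $L_t$ gives $\mathcal A_{[t]}\partial_tL_t=\partial_tS(t,\cdot)+\mu L(t,t)S(t,\cdot)$. Hence $\|\partial_tL_t\|\le C'$.

Call a Lipschitz function $\varphi$ of $s$ *good* if

$$0\le\varphi\le C'\sqrt\Lambda\qquad\text{and}\qquad|\varphi'|\le\Lambda\varphi+C'\sqrt\Lambda .$$

Sums of good functions are good, as are their products with $\gamma$ or with constants in $[0,C']$. There are two basic examples.

- If $0\le\omega\le C'$, then $\int_s^t\omega(t')k(t',s)dt'$ is good, by (23).
- If $\phi\ge0$ and $\|\phi\|\le C'$, then $r\phi$ is good, since it and its derivative are bounded by $C'$.

Since $r=(I+r)Gk$, both $r_t$ and $r^*\phi$ are of the first type. So is $\kappa$. It follows that $S\phi$, $S(t,\cdot)$, $h-\ell$ and $L_t=S(t,\cdot)+\mu SL_t$ are good, where rows are taken on $[0,t]$. The function $Lh$ is good because $(Lh)'(s)=L(s,s)h(s)+\langle\partial_sL_s,h\rangle$. Therefore $p-\gamma\ell$ is good. Now

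$$\frac{\Phi_{\mu,\lambda}(k)(t,s)}{\alpha(t)}=p(s)+\mu\int_s^tL(t',s)p(t')\,dt'.\tag{24}$$

The integral is good, since $\int p\le C'$ and $L(s,s)p(s)\le C'\sqrt\Lambda$. Thus (24) equals $\gamma\ell+\varphi$ with $\varphi$ good, and its $s$-derivative is bounded in absolute value by $\Lambda\varphi+C'\sqrt\Lambda$. For large $\Lambda$ this is at most $\Lambda(\gamma\ell+\varphi)$, because $\min\gamma\ell>0$.

The $t$-derivative of (24) lies in $[0,C'\Lambda]$. So the image lies in $\mathcal P_\Lambda$ and is bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem completes the proof. $\square$

We recall the fixed point index [16, Section 11]. Let $U$ be a bounded, relatively open subset of a closed convex cone $\mathcal P$. A continuous compact map $\Psi:\overline U\to\mathcal P$ with no fixed point on $\partial U$ has an integer index, with these properties.

- It is zero if $\Psi$ has no fixed point.
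- It is unchanged when $U$ is replaced by an open subset containing all the fixed points.
- It is one if $U$ is nonempty and convex and $\Psi(\overline U)\subset U$.
- It is constant along a compact homotopy on the slices of a bounded, relatively open subset of $[0,1]\times\mathcal P$ whose boundary contains no fixed point.

**Theorem 3.2.** Let (D) hold, and let $m$ solve (13). There are $c,C>0$ such that, for every large $N$, the game (1)–(3) has a symmetric affine Nash equilibrium with mean $m$ and

$$cN\le\mathcal V\le CN,\qquad cN\le\operatorname{Var}X_i(T)\le CN .$$

Its cost satisfies

$$cN\le\mathcal J_i\le CN\quad\text{if }K=1,\qquad\qquad e^{cN}\le\mathcal J_i\le e^{CN}\quad\text{if }K>1 .$$

In particular, $\mathbb E\int|u^{(N)}-m|^2dt\to\infty$.

**Proof.** *Existence.* Fix a large $N$. Choose $\bar\lambda$ above the bound on $\lambda$ in Lemma 3.3(i). Choose $\rho>\rho_0$ above the bounds on $\|k\|_{2,\infty}$ in Lemmas 3.3(i) and 3.4, and put $\epsilon=e^{-C_2N}/2$. Take $\Lambda$ from Lemma 3.5. Define

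$$B_\rho=\{k\in\mathcal P_\Lambda:\|k\|_{2,\infty}<\rho\},\qquad U_\mu=\{k\in B_\rho:\ \mu\|S\|<1-\epsilon,\ \|y\|<2C_1\}.$$

These sets are bounded in $C(\Delta)$ by (23).

By Lemma 3.3(i), $\Phi_{0,\lambda}$ has no fixed point on $\partial B_\rho$, and none at all for $\lambda=\bar\lambda$. So $\Phi_{0,0}$ has index zero on $B_\rho$. Its fixed points have $\|y\|\le C_1$, so it also has index zero on $U_0$.

Now let $\mu$ run from $0$ to $K-1$ with $\lambda=0$. By Lemmas 3.3(ii) and 3.4, no fixed point lies on the boundary of $\{(\mu,k):k\in U_\mu\}$. Hence $\Phi$ has index zero on $U_{K-1}$.

By Lemma 3.1(i), $\overline{B_{\rho_0}}\subset U_{K-1}$ and $\Phi(\overline{B_{\rho_0}})\subset B_{\rho_0}$. So $\Phi$ has index one on $B_{\rho_0}$. It must therefore have a fixed point $k\in U_{K-1}\setminus B_{\rho_0}$. By Proposition 2.1, this is a Nash equilibrium. Lemma 3.1(ii) gives $\varepsilon_0<\|y\|<2C_1$, that is, $\mathcal V\asymp N$.

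*Terminal state.* By Lemma 3.2(c) and (d),

$$\|\kappa\|^2+\int_0^Tn\,dt+\|h\|\lesssim N.\tag{25}$$

We have

$$X_i(T)-\mathbb EX_i(T)=\tilde X_i(T)+(b+\tilde b)\int\kappa\,d\eta^{(N)}+\Big(b-\frac{\tilde b}{N-1}\Big)\int\kappa\,d(\nu_i-\nu^{(N)}).$$

The two integrals are independent, with variances $\mathcal V$ and $(1-\frac1N)\|\kappa\|^2$. Since $b+\tilde b>0$ and $\tilde X_i(T)$ has bounded variance, $\operatorname{Var}X_i(T)\asymp N$.

*Running cost.* The means contribute $O(1)$ to the cost. The same decomposition gives

$$\operatorname{Var}\big(u_i-Ku^{(N,-i)}\big)(t)=(K-1)^2\langle k_t,\Sigma k_t\rangle+\Big(1+\frac K{N-1}\Big)^2\Big(1-\frac1N\Big)\|k_t\|^2\asymp\|k_t\|^2,$$

where we used $(K-1)\|S\|<1$. If $K=1$, then $\|k_t\|^2\asymp n(t)$, and (25) gives $\mathcal J_i\asymp N$.

Let $K>1$. The upper bound follows from Lemma 3.4. For the lower bound, Lemma 3.2(e) gives $\int_0^Tp\gtrsim\mathcal V\gtrsim N$. Fix $\delta>0$. Let $\tau$ be the first time at which $n=e^{\delta N}$, or $T$ if there is none. Since $\dot n=p^2$,

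$$\int_0^\tau p\le\Big(\int_0^\tau\frac{\dot n}{1+n}\Big)^{1/2}\Big(\int_0^T(1+n)\Big)^{1/2}\lesssim\sqrt{(1+\delta N)N},$$

$$\int_\tau^Tp\le\Big(\int_\tau^T\frac{\dot n}{n^2}\Big)^{1/2}\Big(\int_0^Tn^2\Big)^{1/2}\le e^{-\delta N/2}\Big(\int_0^Tn^2\Big)^{1/2}.$$

For a small fixed $\delta$ and large $N$, the first integral is at most half of $\int_0^Tp$. Hence $\int n^2\gtrsim N^2e^{\delta N}$. Finally, $n(t)\asymp\langle k_t,h\rangle\lesssim N\|k_t\|$, so $\int\|k_t\|^2dt\gtrsim e^{\delta N}$.

The last assertion follows from $\mathcal V\le w(0)\,\mathbb E\int|u^{(N)}-m|^2dt$. $\square$

**Remark 3.1.** The exponential cost comes from a resonance. By (10), the largest correlation between $\int\phi\,d\eta_i$ and $\int\phi\,d\eta_j$, $i\ne j$, is $\|S\|/(1+\|S\|)$. It equals $1/K$ exactly when $(K-1)\|S\|=1$. For $K>1$, Lemma 3.2(d) and (25) give

$$\big(1-(K-1)\|S\|\big)\int_0^T\|k_t\|^2dt\lesssim N .$$

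So the agents' own actions bring the correlation of their signals exponentially close to $1/K$. In the limiting problem of [1] that correlation is zero.

**Remark 3.2.** Partial observation is essential. Let (D) hold with $K>1$, and allow all square-integrable $\mathbb F$-progressive controls. For the difference $(d_i)$ of two equilibria, the averaged first-order condition gives

$$(1-K)\,\mathbb E\int(d^{(N)})^2dt+Mb(b+\tilde b)\,\mathbb E\Big(\int\alpha d^{(N)}dt\Big)^2=0 .$$

Both coefficients are negative, so $d^{(N)}=0$. The corresponding identity for $d_i$ then has the positive coefficients $1+K/(N-1)$ and $Mb(b-\tilde b/(N-1))$. Hence the fully observed game has at most one equilibrium.

## 4 An Illustrative Example

Consider the cash management problem of [1, Section 4], in which $X_i$ is a firm's cash balance and $u_i$ its rate of capital injection. We keep $a=0.5$, $b=0.2$, $\sigma=10$, $x=3.5$, $M=1$ and the total horizon $10$. Normalizing the observation noise gives $f=0.7$. We set the two benchmarks to zero and let the stock price become informative at any time strictly between the initial and terminal dates. Conditions (U) and (D) are unaffected by our sign convention for $b$.

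| | $K$ | $\tilde b$ | $(bK+\tilde b)/(1-K)$ | Condition |
|---|---|---|---|---|
| Game I | $0$ | $0.5$ | $0.5$ | (U) |
| Game II | $2$ | $-0.9$ | $0.5$ | (D) |

Game I has the coupling used in [1]. In Game II, injections by rivals drain a firm's cash, and each firm aims to inject twice the average.

The CC system of [1] depends on $(K,\tilde b)$ only through $(bK+\tilde b)/(1-K)$. The two games therefore have the same CC system, the same limiting state processes and the same limiting cost.

Their $N$-agent versions differ for all large $N$. By Theorem 3.1, Game I has exactly one symmetric affine equilibrium, and its control average converges to the deterministic limit. By Theorem 3.2, Game II has a further exact equilibrium, in which each terminal cash balance has variance of order $N$ and each firm pays $\exp(\Theta(N))$. So no condition on the CC system alone can both admit Game I and guarantee that $N$-agent equilibria converge.

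## 5 Conclusions

For the scalar games (1)–(3), the solution of [1] describes every symmetric affine equilibrium whose aggregate variance is below a small multiple of $N$. Under (U) this covers all symmetric affine equilibria for large $N$. Under (D) the small multiple cannot be replaced by a large one, on any horizon. Invertibility of $I-K$ and unique solvability of the CC system therefore imply neither uniqueness nor convergence of Nash equilibria.

We have not settled the case $t_0=0$, or the parameters outside (U) and (D), which include those with $K>1$ that satisfy the monotonicity condition of [1]. We also have not treated the equilibrium notion in which the other agents react to a deviation through their feedback laws.
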